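\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\newcommand{\bx}{\mathbf x}
\newcommand{\bw}{\mathbf w}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\mm}{\mathbf m}
\newcommand{\bd}{\mathbf d}
\newcommand{\bg}{\mathbf g}
\newcommand{\be}{\mathbf e}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bB}{\mathbf B}
\newcommand{\bI}{\mathbf I}
\newcommand{\bS}{\boldsymbol\Sigma}
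\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\bze}{\boldsymbol\zeta}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\He}{\mathrm{He}}

\title{\textbf{Clouded Representatives of Optimal Order for\\ Distributed Support Vector Machines}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Representative Learning for distributed support vector machines (SVMs), each node summarizes a class of observations by a Gaussian cloud. The cloud is built at an anchor parameter and stays frozen while the other nodes optimize. Casey, Wang and Li (2026) bounded the resulting gradient error by $O(\Delta)$, where $\Delta$ is the largest within-group diameter, and deduced convergence up to an error floor of that order. We determine the optimal order of the gradient error.

At distance $r\le1$ from the anchor, their Score-Matching Representative (SMR) has worst-case error of exact order $\Delta^2r$. We introduce a closed-form Curvature-Matching Representative (CMR) with error $O(\Delta^3r^2)$. Both bounds are dimension-free. More generally, for every $q\ge3$ and small $\Delta$, a positive mixture of $O(p^{q-3})$ clouds in dimension $p$ attains the order $\Delta^qr^{q-1}$, and no construction with $o(p^{q-2})$ clouds attains a better one. In particular, CMR has the best order possible for a single cloud when $p\ge6$.

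These bounds remove the error floor. With node-specific anchors and stale representatives, the iterates converge linearly to the centralized solution under a step-size condition, even when $\Delta$ is not small. With CMR and enough local steps, convergence is locally quadratic.
\end{abstract}

\section{Introduction}\label{sec:intro}

Distributed learning fits one model to data that remain on separate nodes. Communication is expensive, so nodes usually take many optimization steps between exchanges \citep{mcmahan}. During these steps a node knows the remote data only through the last messages it received. How long those messages stay accurate determines both how often the nodes must communicate and which model they finally reach.

For Support Vector Machines (SVMs) \citep{cortes}, \citet{casey} proposed messages that are themselves pseudo-data. They lift each observation to a Gaussian cloud, which smooths the hinge loss, and summarize each class on each node by one cloud. Their clouded Score-Matching Representative (SMR) reproduces the gradient of its group at a construction parameter, or \emph{anchor}. Their main theorem bounds the gradient error of a frozen SMR by $\kappa\Delta$ on a bounded neighborhood of the anchor, where $\Delta$ is the largest group diameter. For a $\mu$-strongly convex objective and a common anchor, this gives convergence to within $\kappa\Delta/\mu$ of the centralized solution.

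Three questions remain. Is first order in $\Delta$ the true accuracy of SMR? What is the best accuracy that any given number of clouds can achieve? Does the algorithm have an error floor, in particular when anchors differ across nodes and representatives are stale? The last setting is listed as future work by \citet{casey}.

We answer these questions in four parts. Let $r\le1$ denote the distance from the anchor and $p$ the dimension.
\begin{enumerate}[label=(\roman*)]
\item The gradient error of SMR is $O(\Delta^2r)$, and this is sharp. A new closed-form Curvature-Matching Representative (CMR) has error $O(\Delta^3r^2)$. The constants are dimension-free, the hypotheses are weaker than those of \citet{casey}, and the diameter can be replaced by a directional moment (Theorem~\ref{thm:main}).
\item For every $q\ge3$ and small $\Delta$, there are $O_q(p^{q-3})$ clouds with positive weights whose error is $O(\Delta^qr^{q-1})$ (Theorem~\ref{thm:upper}).
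\item No choice of up to $(2/q!-o(1))p^{q-2}$ clouds improves on $\Delta^qr^{q-1}$, even with signed weights (Theorem~\ref{thm:lower}). For each $q\ge3$, the number of clouds needed for this order is therefore $\Theta_q(p^{q-3})$.
\item The distributed algorithm converges to the exact centralized solution with node-specific and stale anchors. For small $\Delta$ the delays may be arbitrary (Corollary~\ref{cor:delay}). For general $\Delta$ a bound on the product of step size and staleness suffices (Theorem~\ref{thm:any}). CMR converges locally at a quadratic rate for every $\Delta$.
\end{enumerate}

\section{Background and Literature Review}

\subsection{Representative Learning: From Score to Curvature}

Score-matching representatives were introduced as weighted points for generalized linear models by \citet{liyang}. Clouded representatives were developed for quantile regression by \citet{liwang} and for SVMs by \citet{casey}. These two papers are the closest to ours. We take the lifted hinge loss, SMR and the distributed algorithm from the latter.

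\citet[Lemma~3]{liwang} already observe that the score error vanishes at the anchor and can be bounded by integrating a Hessian difference. For the check loss they obtain a bound $\Lambda r$, where $\Lambda$ contains terms of first order in the group dispersion and a term that does not vanish with it. When $\Lambda<\mu$, they bound the error of the representative minimizer by a multiple of the errors of the anchors. For gradient steps with reused representatives, they show convergence provided that the step lengths tend to zero. They also use the cloud with matched mean and covariance as an experimental baseline. That cloud serves as a comparison measure in our proof of Theorem~\ref{thm:main}.

\subsection{Surrogate Objectives and Moment Matching}

Gradient-corrected surrogates are a standard way to remove local drift \citep{shamir,jordan,scaffold}. Sites can also transmit Taylor polynomials of second or third order; see \citet{zhang}. A Taylor polynomial of degree $q-1$ has gradient error $O(r^{q-1})$, but this error does not shrink with $\Delta$. Adding a polynomial correction to a moment summary gives a function that need not be convex and need not be the loss of any pseudo-data. Our representatives are positive measures, so the receiving node still solves a convex lifted SVM problem.

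Approximation of Gaussian mixtures by moment matching and Gauss quadrature is classical; see \citet{ma}. Parameter counts and the differential of the moment map are standard tools for Gaussian mixtures \citep{amendola,didio,blomenhofer}. We use these ideas in Lemma~\ref{lem:moments} and Theorem~\ref{thm:lower}. The additional requirement here is that one positive mixture must match the derivatives at the anchor exactly while keeping the full order in $\Delta$.

\section{Higher-Order Representative Learning for Distributed SVM}

We first treat the linear SVM. We record the properties of the lifted loss, construct the representatives, describe the algorithm, and then prove the approximation and convergence results. The kernel SVM follows by a change of features.

\subsection{Linear SVM}

\subsubsection{Lifted SVM}

A \emph{group} consists of covariates $\bx_1,\dots,\bx_n\in\R^p$ with a common label $c\in\{-1,1\}$ and a lifting covariance $\bS\succ0$. Its lifted distribution is $P=n^{-1}\sum_i\cN(\bx_i,\bS)$. For a parameter $\bt=(\bw,b)$, put
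\[
\bze=(\bu,t)=(-c\bw,\,1-cb).
\]
This change of variables is an isometry, and we use $\bt$ and $\bze$ interchangeably within a group. The hinge loss of a finite measure $Q$ is
\[
\ell_Q(\bze)=\int(t+\bu^\top\bx)_+\,dQ(\bx).
\]
It is positively homogeneous of degree one in $\bze$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $h(a)=a\Phi(a)+\phi(a)>0$. Write $\ell_{\mm,\bV}$ for the loss of $\cN(\mm,\bV)$. With $s=(\bu^\top\bV\bu)^{1/2}>0$, $a=(t+\bu^\top\mm)/s$ and $\bd=\bV\bu/s$, direct calculation gives
\begin{gather}
\ell_{\mm,\bV}=s\,h(a),\qquad
\nabla_{\bu}\ell_{\mm,\bV}=\Phi(a)\mm+\phi(a)\bd,\qquad
\partial_t\ell_{\mm,\bV}=\Phi(a),\label{eq:grad}\\
\nabla^2\ell_{\mm,\bV}=\frac{\phi(a)}{s}\left\{
\begin{pmatrix}\mm-a\bd\\1\end{pmatrix}\begin{pmatrix}\mm-a\bd\\1\end{pmatrix}^{\!\top}
+\begin{pmatrix}\bV-\bd\bd^\top&0\\0&0\end{pmatrix}\right\}.\label{eq:hess}
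\end{gather}
Norms of matrices and of higher derivatives $D^j$ are operator norms. The letter $\kappa$ denotes a constant whose value may change between occurrences.

\begin{proposition}[Derivatives of the lifted hinge loss]\label{prop:calc}
Let $1\le j\le q$ and $A\ge1$. Suppose that $\|\bu\|,\|\mm\|,\|\bV\|\le A$ and $\bu^\top\bV\bu\ge1/A$, with $t\in\R$ arbitrary. The following hold with $\kappa=\kappa(A,q)$.
\begin{enumerate}[label=(\alph*)]
\item $D^j\ell_{\mm,\bV}(\bze)$ has norm at most $\kappa$ and is $\kappa$-Lipschitz in $(\mm,\bV)$ over this range.
\item For each unit vector $\bv=(\bv_u,v_t)$ there is a bivariate polynomial $\Pi$ of degree less than $q$, with coefficients bounded by $\kappa$, such that for all $\bz\in\R^p$,
\[
\left|D^j\ell_{\mm+\bz,\bV}(\bze)[\bv,\dots,\bv]-\Pi(\bu^\top\bz,\bv_u^\top\bz)\right|
\le\kappa\left(|\bu^\top\bz|^q+|\bv_u^\top\bz|^q\right).
\]
\end{enumerate}
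\end{proposition}

\begin{proof}
Let $H(x,s)=s\,h(x/s)$. Since $\partial_xH=\Phi(x/s)$ and $\partial_sH=\phi(x/s)$, each partial derivative of $H$ of positive order is bounded for $x\in\R$ and $s$ in a compact subset of $(0,\infty)$. Put $y=\bu^\top\bz$ and $y'=\bv_u^\top\bz$. Then
\[
\ell_{\mm+\bz,\bV}(\bze+\lambda\bv)=H\big(t+\bu^\top\mm+y+\lambda(v_t+\bv_u^\top\mm+y'),\ s(\lambda)\big),
\]
where $s(\lambda)^2=(\bu+\lambda\bv_u)^\top\bV(\bu+\lambda\bv_u)$. By the chain rule, the $j$th derivative at $\lambda=0$ equals $\sum_{i\le j}(y')^if_i(y)$. Each $f_i$ is a linear combination, with bounded coefficients, of positive-order partial derivatives of $H$ at $(t+\bu^\top\mm+y,s(0))$. Thus $f_i$ and its first $q$ derivatives are bounded on $\R$. Replacing $f_i$ by its Taylor polynomial of degree $q-1-i$, or by zero if $i=q$, changes the $i$th term by at most $\kappa|y'|^i|y|^{q-i}$. This proves (b).

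For $\bz=0$ the same expression is bounded. It depends on $(\mm,\bV)$ only through $\bu^\top\mm$, $\bv_u^\top\mm$, $\bu^\top\bV\bu$, $\bu^\top\bV\bv_u$ and $\bv_u^\top\bV\bv_u$, with bounded partial derivatives, and the range of $(\mm,\bV)$ is convex. By polarization, the norm of a symmetric $j$-linear form is at most $j^j/j!$ times its largest absolute value at $(\bv,\dots,\bv)$ with $\|\bv\|=1$. This proves (a).
\end{proof}

\subsubsection{Clouded Representatives for SVM}

Fix an anchor $\bze_0=(\bu_0,t_0)$ with $\bu_0\ne0$, and let $s_0=(\bu_0^\top\bS\bu_0)^{1/2}$. Define $\bg_0,\pi_0,f_0,\bx^\circ$ and $\bW$ by
\begin{equation}\label{eq:data}
\nabla\ell_P(\bze_0)=\begin{pmatrix}\bg_0\\\pi_0\end{pmatrix},\qquad
\nabla^2\ell_P(\bze_0)=f_0\begin{pmatrix}\bW+\bx^\circ\bx^{\circ\top}&\bx^\circ\\\bx^{\circ\top}&1\end{pmatrix}.
\end{equation}
They are computed in one pass by averaging \eqref{eq:grad} and \eqref{eq:hess} over the group. In particular, $0<\pi_0<1$ and $f_0>0$. Put $\tilde a=\Phi^{-1}(\pi_0)$. Homogeneity gives $\ell_P(\bze_0)=\bze_0^\top\nabla\ell_P(\bze_0)$ and $\nabla^2\ell_P(\bze_0)\bze_0=0$, that is,
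\begin{equation}\label{eq:euler}
\ell_0:=t_0\pi_0+\bu_0^\top\bg_0=\ell_P(\bze_0)>0,\qquad t_0+\bu_0^\top\bx^\circ=0,\qquad\bW\bu_0=0.
\end{equation}

\paragraph{Clouded Score-Matching Representative (SMR).}
The SMR of \citet{casey} is the cloud $Q_2=\cN(\tilde\bx,\delta\bS)$ whose gradient at the anchor equals that of $P$. By \eqref{eq:grad} and \eqref{eq:euler},
\begin{equation}\label{eq:smr}
\sqrt\delta=\frac{\ell_0}{s_0h(\tilde a)},\qquad
\tilde\bx=\frac1{\pi_0}\left\{\bg_0-\phi(\tilde a)\sqrt\delta\,\frac{\bS\bu_0}{s_0}\right\}.
\end{equation}

\paragraph{Clouded Curvature-Matching Representative (CMR).}
By \eqref{eq:euler}, the gradient and Hessian together have $1+p+p(p+1)/2$ free entries. A Gaussian cloud has exactly this many parameters once its weight is allowed to vary. The matching equations then reduce to one scalar equation $\psi(a)=\psi_0$, where
\[
\psi(a)=\frac{\phi(a)h(a)}{\Phi(a)^2},\qquad\psi_0=\frac{f_0\ell_0}{\pi_0^2}.
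\]
\citet{sampford} proved that $\phi/(1-\Phi)$ has a strictly positive second derivative on $\R$. Since $\psi=-(\phi/\Phi)'$, it follows that $\psi'<0$. Also $\psi(a)\to0$ as $a\to\infty$. The scalar equation may have no solution when $\psi_0$ is large, and we handle that case by splitting the cloud in two. Define
\begin{gather}
\hat a=\psi^{-1}\big(\min\{\psi_0,\psi(\tilde a-1)\}\big),\qquad
\chi=\sqrt{1-\psi(\hat a)/\psi_0},\qquad
\omega=\frac{\pi_0}{\Phi(\hat a)},\notag\\
\bd_\pm=(1\pm\chi)\frac{\bg_0-\pi_0\bx^\circ}{\omega h(\hat a)},\qquad
Q_3=\frac\omega2\sum_\pm\cN\big(\bx^\circ+\hat a\bd_\pm,\ \bW+\bd_\pm\bd_\pm^\top\big).\label{eq:cmr}
\end{gather}
If $\psi_0\le\psi(\tilde a-1)$, then $\chi=0$ and $Q_3$ is a single weighted cloud. In either case the message consists of one symmetric matrix and $O(p)$ further numbers.

\begin{proposition}[Exact curvature matching]\label{prop:cmr}
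For every group and every anchor with $\bu_0\neq0$, the covariances in \eqref{eq:cmr} are positive definite, and $\ell_{Q_3}$ has the same value, gradient and Hessian as $\ell_P$ at the anchor. If the construction is applied to a nondegenerate Gaussian distribution in place of $P$, it returns that distribution.
\end{proposition}

\begin{proof}
Averaging \eqref{eq:hess} and taking the Schur complement gives $\bW\succeq\bS-\bS\bu_0\bu_0^\top\bS/s_0^2$. The matrix on the right is positive semidefinite, with kernel spanned by $\bu_0$. By \eqref{eq:euler},
\[
s_\pm:=\bu_0^\top\bd_\pm=\frac{(1\pm\chi)\ell_0}{\omega h(\hat a)}>0,
\]
so both covariances are positive definite. Again by \eqref{eq:euler}, the quantities $(s,a,\bd)$ of the two components at the anchor are $(s_\pm,\hat a,\bd_\pm)$. Hence \eqref{eq:grad} gives
\[
\partial_t\ell_{Q_3}=\omega\Phi(\hat a)=\pi_0,\qquad
\nabla_{\bu}\ell_{Q_3}=\pi_0\bx^\circ+\omega h(\hat a)\frac{\bd_++\bd_-}2=\bg_0.
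\]
The values agree by homogeneity. By \eqref{eq:hess}, the Hessian of $\ell_{Q_3}$ is the block matrix in \eqref{eq:data} multiplied by
\[
\frac{\omega\phi(\hat a)}2\left(\frac1{s_+}+\frac1{s_-}\right)
=\frac{\pi_0^2\psi(\hat a)}{\ell_0(1-\chi^2)}=\frac{\pi_0^2\psi_0}{\ell_0}=f_0.
\]
For a Gaussian input with quantities $(s,a,\bd)$, equations \eqref{eq:grad} and \eqref{eq:hess} give $\tilde a=a$ and $\psi_0=\psi(a)$. Then $\hat a=a$, $\chi=0$, $\omega=1$ and $\bd_\pm=\bd$, which proves the last claim.
\end{proof}

\subsubsection{Distributed Representative Learning}

Let $P_{k,c}$ be the lifted distribution of class $c$ on node $k$, and let the weights $\alpha_{k,c}\ge0$ sum to one. The centralized objective is
\[
\cL(\bt)=\tfrac12\|\bw\|^2+\sum_kF_k(\bt),\qquad F_k=C\sum_c\alpha_{k,c}\,\ell_{P_{k,c}}.
\]
Write $\tilde F_k(\cdot\,;\bt')$ for the same sum with each $P_{k,c}$ replaced by its representative at anchor $\bt'$. At step $j$, node $k$ performs the update
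\begin{equation}\label{eq:alg}
\bt_k(j+1)=\bt_k(j)-\gamma\nabla\Big\{\tfrac12\|\bw\|^2+F_k+\sum_{l\ne k}\tilde F_l\big(\cdot\,;\hat\bt_{kl}(j)\big)\Big\}\big(\bt_k(j)\big),
\end{equation}
where the anchor $\hat\bt_{kl}(j)$ is the current or an earlier iterate of node $l$. Parameters are never averaged. Algorithm~1 of \citet{casey}, with a constant step size, is the case in which all representatives are rebuilt every $J$ steps.

\subsubsection{Theoretical Analysis}

Consider one group, with mean $\bar\bx$, empirical covariance $\mathbf S$ and diameter $\Delta$. Define the directional moments
\[
\Delta_q=\sup_{\|\bv\|=1}\Big\{\frac1n\sum_i|\bv^\top(\bx_i-\bar\bx)|^q\Big\}^{1/q},
\]
so that $\Delta_2\le\Delta_3\le\Delta$. For a constant $M\ge1$, we assume
\begin{equation}\label{eq:A}
\|\bt_0\|,\ \|\bar\bx\|,\ \|\bS\|,\ \Delta_3\le M,\qquad s_0\ge1/M.\tag{A}
\end{equation}
The gradient will be evaluated on the unbounded set
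\[
\cK=\big\{\bt:\ 0<\|\bw\|\le M^2(\bw^\top\bS\bw)^{1/2}\big\},
\]
which contains every $\bt$ with $\bw\ne0$ if $\bS\succeq M^{-4}\bI$. The hypotheses of \citet[Theorem~1]{casey} imply \eqref{eq:A} with $M=\max\{1,M_w+M_b,2M_x,M_\Sigma,1/\epsilon_s\}$ in their notation, and their parameter region then lies in $\cK$.

In the proofs we use
\[
\cW=\big\{(\bu,t):\|\bu\|\le2M,\ (\bu^\top\bS\bu)^{1/2}\ge1/(2M^2)\big\},\qquad
|f|_q=\max_{1\le j\le q}\sup_{\cW}\|D^jf\|.
\]
The set $\cW$ contains the ball of radius $1/(2M^2)$ about $\bze_0$. It also contains $\bze/\|\bu\|$ for every $\bze\in\cK$.

\begin{lemma}[Stability of SMR and CMR]\label{lem:stab}
Assume \eqref{eq:A}, let $q\in\{2,3\}$, and put $G_2=\cN(\bar\bx,\bS)$ and $G_3=\cN(\bar\bx,\bS+\mathbf S)$. There are $\kappa,\varepsilon_0>0$, depending only on $M$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $|\ell_P-\ell_{G_q}|_q\le\kappa\Delta_q^q$ and $|\ell_P|_q\le\kappa$.
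\item The weights, means and covariances of $Q_q$ are bounded by $\kappa$, and each covariance $\bV$ satisfies $\bu_0^\top\bV\bu_0\ge1/\kappa$.
\item If $\Delta_q\le\varepsilon_0$, then $Q_q$ is a single cloud whose weight, mean and covariance are within $\kappa\Delta_q^q$ of those of $G_q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $P$ and $G_q$ are averages of $\cN(\bar\bx+\bz,\bS)$ over a random shift $\bz$. For $P$ the shift is a uniformly chosen $\bx_i-\bar\bx$. For $G_2$ it is zero, and for $G_3$ it has law $\cN(0,\mathbf S)$. The two shifts being compared have equal moments of order less than $q$, and both satisfy $\E|\bv^\top\bz|^q\le2\|\bv\|^q\Delta_q^q$. Take expectations in Proposition~\ref{prop:calc}(b), whose polynomial growth bound also justifies differentiating under the expectation. The polynomial terms cancel, which gives the first bound in (a). The second follows from the first and Proposition~\ref{prop:calc}(a).

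By Chebyshev's inequality, at least half of the observations satisfy $|\bu_0^\top(\bx_i-\bar\bx)|\le\sqrt2M^2$. Their standardized margins $(t_0+\bu_0^\top\bx_i)/s_0$ are therefore bounded by a constant, and so is the standardized margin of $G_q$. Together with (a), \eqref{eq:grad} and \eqref{eq:hess}, this places the gradient--Hessian pairs of both $P$ and $G_q$ at the anchor in a set
\[
\mathcal S=\{\text{pairs of norm at most }\kappa\text{ with }\pi_0,\ 1-\pi_0,\ f_0,\ \ell_0\ge1/\kappa\}.
\]
This set is convex, since $\ell_0$ is linear in the gradient.

On $\mathcal S$, the number $\tilde a$ ranges over a compact interval and $\psi_0$ over a compact subset of $(0,\infty)$. Because $\psi'<0$, the number $\hat a$ is a bounded Lipschitz function on $\mathcal S$. All denominators in \eqref{eq:data}, \eqref{eq:smr} and \eqref{eq:cmr} are bounded below. Hence
\[
\delta,\quad\tilde\bx,\quad\bx^\circ,\quad\bW,\quad\omega,\quad\frac{\bg_0-\pi_0\bx^\circ}{\omega h(\hat a)},\quad\psi(\tilde a-1)-\psi_0
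\]
are bounded and Lipschitz on $\mathcal S$, with constants depending only on $M$. Moreover, $\delta$ and $1-\chi^2=\psi(\hat a)/\psi_0$ are bounded below, and hence so are $\sqrt\delta s_0$ and $s_\pm$. This proves (b).

Applied to $G_q$, the construction returns $G_q$, by \eqref{eq:smr} or Proposition~\ref{prop:cmr}. By (a), the pairs of $P$ and $G_q$ differ by at most $\kappa\Delta_q^q$. For $G_3$ we have $\psi(\tilde a-1)-\psi_0=\psi(\tilde a-1)-\psi(\tilde a)\ge1/\kappa$. This difference remains positive for $P$ when $\Delta_3$ is small, and then $\chi=0$. The Lipschitz bounds now give (c).
\end{proof}

We can now compare the gradient of a group with that of its frozen representative.

\begin{theorem}[Gradient discrepancy for frozen SMR and CMR]\label{thm:main}
Assume \eqref{eq:A}. There is a constant $\kappa$, depending only on $M$, such that for every $\bt\in\cK$, with $r=\min\{1,\|\bt-\bt_0\|\}$,
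\begin{align*}
\|\nabla\ell_P(\bt)-\nabla\ell_{Q_2}(\bt)\|&\le\kappa\,\Delta_2^2\,r&&\text{(SMR)},\\
\|\nabla\ell_P(\bt)-\nabla\ell_{Q_3}(\bt)\|&\le\kappa\,\Delta_3^3\,r^2&&\text{(CMR)}.
\end{align*}
Consequently, suppose these conditions hold for every group, with anchor $\bt_{0,k}$ on node $k$ and moments $\Delta_{q,k,c}$. Then $\tilde\cL=\frac12\|\bw\|^2+\sum_k\tilde F_k(\cdot\,;\bt_{0,k})$ satisfies
\[
\|\nabla\cL(\bt)-\nabla\tilde\cL(\bt)\|\le C\kappa\sum_{k,c}\alpha_{k,c}\,\Delta_{q,k,c}^q\min\{1,\|\bt-\bt_{0,k}\|\}^{q-1},
\]
where $q=2$ for SMR and $q=3$ for CMR.
\end{theorem}

\begin{proof}
Let $E=\ell_P-\ell_{Q_q}$. We claim that for some $r_0=r_0(M)\in(0,1]$,
\begin{equation}\label{eq:two}
\sup_{\cW}\|\nabla E\|+\sup_{\|\bze-\bze_0\|\le r_0}\|D^qE(\bze)\|\le\kappa\Delta_q^q.
\end{equation}
Decrease $\varepsilon_0$ so that, by Lemma~\ref{lem:stab}(c), the covariance of $Q_q$ satisfies $\bu^\top\bV\bu\ge1/(8M^4)$ on $\cW$ whenever $\Delta_q\le\varepsilon_0$. In that case Proposition~\ref{prop:calc}(a) gives $|\ell_{Q_q}-\ell_{G_q}|_q\le\kappa\Delta_q^q$, and \eqref{eq:two} follows from Lemma~\ref{lem:stab}(a).

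If $\Delta_q>\varepsilon_0$, it suffices to bound the left side of \eqref{eq:two} by a constant. The contribution of $\ell_P$ is bounded by Lemma~\ref{lem:stab}(a). By \eqref{eq:grad}, $\|\nabla\ell_{\mm,\bV}\|\le1+\|\mm\|+\|\bV\|^{1/2}$, so $\nabla\ell_{Q_q}$ is bounded by Lemma~\ref{lem:stab}(b). The same part of the lemma keeps $\bu^\top\bV\bu$ bounded below on a ball of radius $r_0(M)$ about the anchor. On that ball, Proposition~\ref{prop:calc}(a) bounds $D^q\ell_{Q_q}$. This proves \eqref{eq:two}.

The derivatives of $E$ of orders $1,\dots,q-1$ vanish at the anchor. If $\|\bze-\bze_0\|\le r_0$, Taylor's theorem and \eqref{eq:two} give $\|\nabla E(\bze)\|\le\kappa\Delta_q^qr^{q-1}$. At every other point of $\cK$ we have $r\ge r_0$, and homogeneity gives
\[
\|\nabla E(\bze)\|=\big\|\nabla E(\bze/\|\bu\|)\big\|\le\kappa\Delta_q^q\le\kappa r_0^{1-q}\Delta_q^qr^{q-1}.
\]
Summing over the groups proves the last assertion.
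\end{proof}

Theorem~\ref{thm:main} contains the $O(\Delta)$ bound of \citet{casey}, since $\Delta_2^2r\le M\Delta$. Its constant does not depend on the dimension, the sample size or the number of nodes.

We next show that further clouds give any prescribed order. The construction matches moments in the directions orthogonal to $\bu_0$ and interpolates derivatives along $\bu_0$. Both steps use the $q$-point Gauss--Hermite rule. Its nodes $\tau_1<\dots<\tau_q$ are the zeros of the Hermite polynomial $\He_q$, its weights $\varpi_l$ are positive, and it integrates polynomials of degree less than $2q$ exactly against $\cN(0,1)$. By interlacing of zeros, $\He_k(\tau_q)>0$ for $k<q$. A finite set is \emph{unisolvent} for a space of polynomials if evaluation on the set is a linear bijection.

\begin{lemma}[Moment matching with few clouds]\label{lem:moments}
Let $q\ge3$ and $p\ge2$, and let $\nu$ be a probability measure on the ball $\|\bz\|\le\Delta$ in $\R^{p-1}$, where $\Delta>0$. There are at most $q\binom{p+q-4}{q-3}$ triples $(\omega_j,\mm_j,\bB_j)$, with $\omega_j>0$, $\|\mm_j\|\le\kappa\Delta$, $\bB_j$ symmetric and $\|\bB_j\|\le\kappa\Delta^2$, such that
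\begin{equation}\label{eq:mgf}
\sum_j\omega_j\exp\big(\mm_j^\top\bxi+\tfrac12\bxi^\top\bB_j\bxi\big)=\int e^{\bz^\top\bxi}\,d\nu(\bz)+O(\|\bxi\|^q)\quad\text{as }\bxi\to0.
\end{equation}
Here $\kappa$ depends only on $p$ and $q$.
\end{lemma}

\begin{proof}
Let $\Psi$ map a list of triples to the Taylor polynomial of degree $q-1$ of the left side of \eqref{eq:mgf}. Choose $\mathcal V\subset\R^{p-1}$ unisolvent for polynomials of degree at most $q-3$, so that $|\mathcal V|=\binom{p+q-4}{q-3}$. As a base point, take the triples $(\varpi_l/|\mathcal V|,\ \tau_l\bv,\ -\bv\bv^\top)$ for $\bv\in\mathcal V$ and $1\le l\le q$. Their exponentials are
\[
e_{\bv,l}(\bxi)=\sum_{k\ge0}\He_k(\tau_l)\frac{(\bv^\top\bxi)^k}{k!}.
\]
Since $\sum_l\varpi_l\He_k(\tau_l)=0$ for $1\le k<q$, the value of $\Psi$ at the base point is the constant polynomial $1$.

Varying the weight, mean and matrix of one triple shows that the image of the differential of $\Psi$ contains the truncation of $e_{\bv,l}$ times any polynomial of degree at most two. For $|\alpha|\le q-3$, the coefficient of $\bxi^\alpha$ in $e_{\bv,q}$ is $\He_{|\alpha|}(\tau_q)\bv^\alpha/\alpha!$. By unisolvence, the truncations of the $e_{\bv,q}$ to degree $q-3$ span all polynomials of degree at most $q-3$. Multiplying by quadratic forms, we see that the image contains every monomial of degree $2,\dots,q-1$. Since $e_{\bv,l}(0)=1$, it then contains the linear monomials and the constants as well.

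The differential is thus surjective. Hence $\Psi$ maps a bounded neighborhood of the base point, on which all weights are positive, onto a neighborhood of $1$. For $\Lambda=\Lambda(p,q)$ large enough, this neighborhood contains the Taylor polynomial of $\int\exp\{\bz^\top\bxi/(\Lambda\Delta)\}\,d\nu$ for every admissible $\nu$. Take a preimage and replace $\bxi$ by $\Lambda\Delta\bxi$.
\end{proof}

For a Gaussian mixture $\nu$ on $\R$, write $T_\nu(t)=\int(t+y)_+\,d\nu(y)$. Let $Z\sim\cN(0,1)$.

\begin{lemma}[Positive interpolation at the anchor]\label{lem:interp}
Let $q\ge3$ and $|a|\le M$. There are $\Lambda,\varepsilon_0,\kappa>0$, depending only on $M$ and $q$, with the following property. Let $0<\Delta\le\varepsilon_0$, $\varepsilon=\Lambda\Delta$ and $\sigma^2=1-\varepsilon^2$. For each $|y|\le\Delta$ there are $\lambda_1(y),\dots,\lambda_q(y)\in(0,2)$ such that, for $0\le j<q$,
\begin{gather}
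\sum_l\lambda_l(y)\,T^{(j)}_{\cN(\varepsilon\tau_l,\sigma^2)}(a)=T^{(j)}_{\cN(y,1)}(a),\label{eq:interp}\\
\Big|\sum_l\lambda_l(y)(\varepsilon\tau_l)^j-\E(y+\varepsilon Z)^j\Big|\le\kappa\Delta^q.\label{eq:approxmom}
\end{gather}
\end{lemma}

\begin{proof}
For $\sigma\in[1/2,1]$, put $h_\sigma(x)=\sigma h(x/\sigma)$. Let $\mathcal F$ be the span of the functions $x\mapsto h_\sigma^{(j)}(a+x)$, $0\le j<q$. If $f$ is a nontrivial combination of them, then $f''$ is a Gaussian density times a nonzero polynomial of degree less than $q$. Moreover, $f$ and $f'$ vanish at $-\infty$.

Suppose that $f$ had a zero of order at least $q$ at $0$. By Rolle's theorem, $f'$ would vanish at some $x_1<0$. Then $f''$ would have a zero in $(-\infty,x_1)$, a zero in $(x_1,0)$ and a zero of order at least $q-2$ at $0$. That makes $q$ zeros, which is impossible.

The matrix $(h_\sigma^{(i+j)}(a))_{0\le i,j<q}$ is therefore invertible. By compactness, its inverse is bounded uniformly in $a$ and $\sigma$. All derivatives of $h_\sigma$ of positive order are bounded, so $\mathcal F$ has a basis $f_0,\dots,f_{q-1}$ with $|f_j(x)-x^j|\le\kappa|x|^q$ on $\R$.

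Condition \eqref{eq:interp} says that $\sum_l\lambda_lf(\varepsilon\tau_l)=\E f(y+\varepsilon Z)$ for all $f\in\mathcal F$. Taking $f=f_j$ and dividing by $\varepsilon^j$, we obtain for $\Lambda\ge1$ the linear system
\[
\sum_l\lambda_l\big\{\tau_l^j+O(\varepsilon^{q-j})\big\}=\E(Z+y/\varepsilon)^j+O(\varepsilon^{q-j}),\qquad0\le j<q.
\]
Since $|y/\varepsilon|\le1/\Lambda$, this is a perturbation of size $O(\varepsilon+1/\Lambda)$ of the Vandermonde system $\sum_l\lambda_l\tau_l^j=\E Z^j$, whose solution is $\lambda_l=\varpi_l\in(0,1)$. Choose $\Lambda$ large and then $\varepsilon_0$ small. The perturbed system then has a solution in $(0,2)^q$. Multiplying its $j$th equation by $\varepsilon^j$ gives \eqref{eq:approxmom}.
\end{proof}

\begin{theorem}[Representatives of arbitrary order]\label{thm:upper}
Let $q\ge3$ and $p\ge2$. Assume \eqref{eq:A} and $\bS\succeq\bI/M$. There are $\varepsilon_0,\kappa>0$, depending only on $M$, $p$ and $q$, such that the following holds when $\Delta\le\varepsilon_0$. There is a mixture $Q$ of at most $q^2\binom{p+q-4}{q-3}$ Gaussian clouds, with positive weights and positive definite covariances, such that for every $\bt$ with $\bw\ne0$,
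\[
\|\nabla\ell_P(\bt)-\nabla\ell_Q(\bt)\|\le\kappa\,\Delta^q\min\{1,\|\bt-\bt_0\|\}^{q-1}.
\]
\end{theorem}

\begin{proof}
If $\Delta=0$, take $Q=P$. Otherwise choose an orthogonal matrix $\mathbf O$ with $\mathbf O\bS^{1/2}\bu_0=s_0\be_1$, and transform
\[
\bx\mapsto\mathbf O\bS^{-1/2}(\bx-\bar\bx),\qquad
\bze\mapsto(\mathbf O\bS^{1/2}\bu,\ t+\bu^\top\bar\bx)/s_0.
\]
This divides every loss by $s_0$, preserves Gaussian mixtures, and distorts distances by factors depending only on $M$. After enlarging $M$, we may therefore assume that $\bS=\bI$, $\bar\bx=0$ and $\bze_0=(\be_1,a)$ with $|a|\le M$. Write $\bx_i=(y_i,\bz_i)\in\R\times\R^{p-1}$, and note that $\|\bx_i\|\le\Delta$.

Take $\varepsilon$, $\sigma$ and $\lambda_l$ from Lemma~\ref{lem:interp}. The measure $\nu_l=n^{-1}\sum_i\lambda_l(y_i)\delta_{\bz_i}$ is positive and has mass at most two. Apply Lemma~\ref{lem:moments} to its normalization and multiply the weights by its mass. This gives triples $(\omega_{lj},\mm_{lj},\bB_{lj})$ satisfying \eqref{eq:mgf} with $\nu=\nu_l$. Let $\beta=\kappa\Delta^2$ bound all $\|\bB_{lj}\|$, and take $\varepsilon_0$ so small that $\beta\le1/2$. Define
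\[
Q=\sum_{l,j}\omega_{lj}\,\cN(\varepsilon\tau_l,\sigma^2)\otimes\cN(\mm_{lj},\bI+\bB_{lj}).
\]
This mixture has the stated number of clouds. Multiplying \eqref{eq:mgf} by $\exp(v\|\bxi\|^2/2)$ shows that, for every $v\ge\beta$,
\begin{equation}\label{eq:samemom}
\sum_j\omega_{lj}\cN(\mm_{lj},v\bI+\bB_{lj})\quad\text{and}\quad\frac1n\sum_i\lambda_l(y_i)\cN(\bz_i,v\bI)
\end{equation}
have equal moments of all orders less than $q$.

We first check the derivatives of $E=\ell_P-\ell_Q$ at the anchor. Write $\bu=(u_1,\bu')$. For a product $\nu\otimes\Gamma$ of nondegenerate Gaussian mixtures, the loss on the hyperplane $u_1=1$ is $\int T_\nu(t+\bu'^\top\bz)\,d\Gamma(\bz)$. Therefore
\[
\partial_t^k\partial_{\bu'}^\alpha\ell_{\nu\otimes\Gamma}(\bze_0)=T_\nu^{(k+|\alpha|)}(a)\int\bz^\alpha\,d\Gamma(\bz).
\]
By \eqref{eq:samemom} with $v=1$ and then \eqref{eq:interp}, these derivatives agree for $Q$ and $P$ whenever $k+|\alpha|<q$. Near the anchor, $E(\bze)=u_1E(\bze/u_1)$. Hence $E(\bze)=O(\|\bze-\bze_0\|^q)$, and all derivatives of $E$ of order less than $q$ vanish at $\bze_0$.

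Next we bound $|E|_q$. The measures $P$ and $Q$ are the convolutions of $\cN(0,\operatorname{diag}(\sigma^2,(1-\beta)\bI))$ with the positive measures
\[
\frac1n\sum_i\cN(y_i,\varepsilon^2)\otimes\cN(\bz_i,\beta\bI)
\quad\text{and}\quad
\sum_{l,j}\omega_{lj}\,\delta_{\varepsilon\tau_l}\otimes\cN(\mm_{lj},\beta\bI+\bB_{lj}),
\]
respectively. Both have $q$th absolute moments of size $O(\Delta^q)$. By \eqref{eq:samemom} with $v=\beta$ and then \eqref{eq:approxmom}, their moments of orders $0,\dots,q-1$ differ by $O(\Delta^q)$. Integrating Proposition~\ref{prop:calc}(b) against both measures gives $|E|_q\le\kappa\Delta^q$. Thus \eqref{eq:two} holds with $\Delta$ in place of $\Delta_q$, and the last paragraph of the proof of Theorem~\ref{thm:main} completes the argument.
\end{proof}

We now show that these orders cannot be improved. Counting parameters is not enough by itself, because clouds may degenerate or cancel as $\Delta$ and $r$ decrease. We control such limits with two published facts. First, the expansion of the real field by Pfaffian functions defined on all of Euclidean space, such as $\phi$ and $\Phi$, is o-minimal \citep{wilkie}. Second, in such a structure a definable map does not increase dimension, and every nonempty definable set $\mathcal Y$ satisfies $\dim(\overline{\mathcal Y}\setminus\mathcal Y)<\dim\mathcal Y$ \citep[Chapter~4]{dries}.

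\begin{theorem}[Lower bound for all clouded representatives]\label{thm:lower}
Let $p,q\ge2$ and $N\ge1$ satisfy
\begin{equation}\label{eq:count}
N\binom{p+2}{2}+1<\binom{p+q-2}{q}.
\end{equation}
There are an anchor $\bt_0$, points $\bz_1,\dots,\bz_n$ of norm at most $1/2$ and a constant $c_0>0$ with the following property. For all $\Delta,r\in(0,1]$, the group $\bx_i=\Delta\bz_i$ with $\bS=\bI$ has diameter at most $\Delta$ and satisfies \eqref{eq:A} with $M=2$, and
\[
\sup_{\|\bt-\bt_0\|\le r}\|\nabla\ell_P(\bt)-\nabla\ell_Q(\bt)\|\ge c_0\,\Delta^qr^{q-1}
\]
for every combination $Q$ of $N$ Gaussian clouds with real weights and positive semidefinite covariances. The supremum is taken over points of differentiability.
\end{theorem}

\begin{proof}
Choose $a\in[0,1]$ with $h^{(q)}(a)\ne0$, and let $\bze_0=(\be_1,a)$. All data points will lie in $\be_1^\perp\cong\R^{p-1}$. The homogeneous polynomials of degree $q$ on this space form a vector space of dimension $d=\binom{p+q-2}q$.

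Start from a configuration in the open ball of radius $1/2$ that is unisolvent for polynomials of degree at most $q-1$. Consider the map sending a configuration to its moments of orders $1,\dots,q$. A functional that annihilates the image of its differential corresponds to a polynomial of degree at most $q$, without constant term, whose gradient vanishes at every point of the configuration. By unisolvence this polynomial is zero, so the differential is surjective. Hence, for each sufficiently small homogeneous polynomial $T$ of degree $q$, there is a configuration in the same ball for which the moments of order less than $q$ are unchanged and $n^{-1}\sum_i(\bv^\top\bz_i)^q$ has increased by $T(\bv)$. Let $P_{T,\Delta}$ be the lifted distribution of this configuration scaled by $\Delta$.

Choose $\bv_1,\dots,\bv_d$ in the unit ball of $\be_1^\perp$, unisolvent for homogeneous polynomials of degree $q$, and set
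\[
Y_r(Q)=\big(\ell_Q(\be_1+r\bv_j,a)-\ell_Q(\be_1,a)\big)_{j=1}^d.
\]
With $s_j=(1+r^2\|\bv_j\|^2)^{1/2}$, the $j$th coordinate of $Y_r(P_{T,\Delta})$ is
\[
\frac1n\sum_is_j\,h\Big(\frac{a+\Delta r\,\bv_j^\top\bz_i}{s_j}\Big)-h(a).
\]
Expand $h$ about $a/s_j$. The terms of order less than $q$ do not depend on $T$, and the remainder after order $q$ is $O((\Delta r)^{q+1})$. Therefore, as $r\to0$, uniformly in $\Delta\in(0,1]$,
\begin{equation}\label{eq:limit}
\frac{Y_r(P_{T,\Delta})-Y_r(P_{0,\Delta})}{(\Delta r)^q}\longrightarrow
\mathbf y_T:=\frac{h^{(q)}(a)}{q!}\big(T(\bv_j)\big)_{j=1}^d.
\end{equation}
The vectors $\mathbf y_T$ fill a neighborhood of the origin in $\R^d$.

Now consider
\[
\mathcal Y=\left\{\left(r,\ \frac{Y_r(Q)-Y_r(P_{0,\Delta})}{(\Delta r)^q}\right):\ \Delta,r\in(0,1],\ Q\text{ a combination of }N\text{ clouds}\right\}.
\]
The loss of a cloud is given by \eqref{eq:grad} when $s>0$ and by $(t+\bu^\top\mm)_+$ when $s=0$, so $\mathcal Y$ is definable. A weighted cloud has $\binom{p+2}2$ parameters, so $\dim\mathcal Y\le N\binom{p+2}2+2$. By \eqref{eq:count}, the set $\overline{\mathcal Y}\setminus\mathcal Y$ has dimension less than $d$. No point $(0,\mathbf y_T)$ belongs to $\mathcal Y$, and these points fill a $d$-dimensional set. Hence some $(0,\mathbf y_T)$ is at positive distance from $\mathcal Y$.

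Fix this $T$. By \eqref{eq:limit}, there are $c_1,r_1>0$ such that
\[
\|Y_r(P_{T,\Delta})-Y_r(Q)\|_\infty\ge c_1(\Delta r)^q
\]
for all $Q$, all $\Delta\le1$ and all $r\le r_1$. The function $\ell_{P_{T,\Delta}}-\ell_Q$ is Lipschitz, so the left side is at most $r$ times the supremum in the theorem. This proves the claim for $r\le r_1$. The supremum is nondecreasing in $r$, so the claim extends to all $r\le1$ with a smaller constant.
\end{proof}

For fixed $q\ge3$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the best order attainable with $N$ clouds is exactly $\Delta^qr^{q-1}$ throughout the range
\[
q^2\binom{p+q-4}{q-3}\le N\le\Big(\frac2{q!}-o(1)\Big)p^{q-2}.
\]
For $q=3$, Theorem~\ref{thm:main} extends this range down to $N=1$, where \eqref{eq:count} holds for every $p\ge6$. Thus one CMR cloud achieves the same order as any choice of about $p/3$ clouds.

We finally turn to the iterates \eqref{eq:alg}. Let $\cU$ be a compact convex set that contains the minimizer $\bt^*$ of $\cL$, and suppose that \eqref{eq:A} holds for every group at every anchor in $\cU$. Then $\cU\subset\cK$ for every group. With $\alpha_k=\sum_c\alpha_{k,c}$, Theorem~\ref{thm:main} gives
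\begin{equation}\label{eq:eta}
\|\nabla F_k(\bt)-\nabla\tilde F_k(\bt;\bt')\|\le\alpha_k\,\eta\min\{1,\|\bt-\bt'\|\}^{q-1},\qquad\bt,\bt'\in\cU,
\end{equation}
where $\eta=C\kappa\max_{k,c}\Delta_{q,k,c}^q$. The representatives of Theorem~\ref{thm:upper} satisfy the same bound with the diameters in place of the moments.

Strong convexity in the intercept need not be assumed. On $\cU$ we have $\nabla^2\cL=\operatorname{diag}(\bI,0)+\mathbf A$, where $\mathbf A\succeq0$ has a positive last diagonal entry $A_{bb}$ by \eqref{eq:hess}. For $\bv=(\bv_w,v_b)$,
\[
\bv^\top\nabla^2\cL\,\bv=\|\bv_w\|^2+\|\mathbf A^{1/2}\bv\|^2,\qquad
A_{bb}^{1/2}|v_b|\le\|\mathbf A^{1/2}\bv\|+\|\mathbf A\|^{1/2}\|\bv_w\|.
\]
The proof of Lemma~\ref{lem:stab} gives $A_{bb}\ge C/\kappa$ and $\|\mathbf A\|\le C\kappa$. Hence $\mu\bI\preceq\nabla^2\cL\preceq L\bI$ on $\cU$, with $0<\mu\le L$ depending only on $M$ and $C$. Take $0<\gamma\le1/L$ and put $\rho=1-\gamma\mu$. Then $\bt\mapsto\bt-\gamma\nabla\cL(\bt)$ is $\rho$-Lipschitz on $\cU$.

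Divide the steps into \emph{epochs} beginning at $0=j_0<j_1<\cdots$. We require that $j_{e+1}\ge j_e+J_e$ for some $J_e\ge1$, and that every anchor used from step $j_{e+1}$ onward is an iterate of index at least $j_e+J_e$. Epochs may be arbitrarily long. In Algorithm~1 of \citet{casey}, they are the communication rounds and $J_e=J$.

\begin{corollary}[Exact convergence under arbitrary delays]\label{cor:delay}
Suppose that the ball of radius $R_0>0$ about $\bt^*$ lies in $\cU$ and contains all initial iterates, and that
\[
\vartheta:=\frac{2\eta}{\mu}\min\{1,2R_0\}^{q-2}<1.
\]
Then $\|\bt_k(j)-\bt^*\|\le R_e$ for all $k$ and all $j\ge j_e$, where
\begin{equation}\label{eq:rec}
R_{e+1}=\rho^{J_e}R_e+(1-\rho^{J_e})\frac\eta\mu\min\{1,2R_e\}^{q-1}\le\big\{\rho^{J_e}+(1-\rho^{J_e})\vartheta\big\}R_e.
\end{equation}
In particular, $R_e\to0$ geometrically. If $q\ge3$ and $\rho^{J_e}\le R_e^{q-2}$, then $R_{e+1}\le(1+2^{q-1}\eta/\mu)R_e^{q-1}$, so accuracy $\epsilon$ requires $O(\log\log(1/\epsilon))$ epochs.
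\end{corollary}

\begin{proof}
Suppose that the current iterates and the anchors in use are within $R\le R_0$ of $\bt^*$. Put $b(R)=(\eta/\mu)\min\{1,2R\}^{q-1}\le\vartheta R$. By \eqref{eq:eta}, the gradient in \eqref{eq:alg} differs from $\nabla\cL(\bt_k(j))$ by at most $\mu b(R)$. Thus
\[
\|\bt_k(j+1)-\bt^*\|\le\rho\|\bt_k(j)-\bt^*\|+(1-\rho)b(R).
\]
With $R=R_0$, induction on $j$ shows that no iterate leaves the initial ball.

Now suppose that all iterates and anchors used from step $j_e$ onward are within $R_e$ of $\bt^*$. The same inequality bounds the error at step $j_e+i$ by $\rho^iR_e+(1-\rho^i)b(R_e)$. This is nonincreasing in $i$ and equals $R_{e+1}$ at $i=J_e$. By the definition of an epoch, the hypothesis then holds for $e+1$. The remaining claims follow from \eqref{eq:rec}.
\end{proof}

For SMR, the condition $\vartheta<1$ requires small within-group variance. For CMR, it holds for every dataset once $R_0$ is small enough. The last result requires neither small variance nor a close initialization.

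Suppose that all nodes hold the same representatives, and that the anchor $\hat\bt_k(j)$ of node $k$ is one of its iterates and is at most $B$ steps old. Algorithm~1 of \citet{casey} has $B=J-1$. For SMR and CMR, the Hessian of $\tilde\cL=\frac12\|\bw\|^2+\sum_k\tilde F_k(\cdot\,;\hat\bt_k)$ is positive definite on $\cU$, by the argument given for $\cL$. It is also continuous in the parameter and the anchors. By compactness, we may adjust $\mu$ and $L$ so that they bound these Hessians as well, for all anchors in $\cU$. The proof below uses the small-gain technique of \citet{nedic}.

\begin{theorem}[Exact convergence for arbitrary within-group heterogeneity]\label{thm:any}
In this setting, use SMR or CMR, and suppose, as in \citet[Corollary~1]{casey}, that the iterates remain in $\cU$. If $\gamma\le1/L$ and
\begin{equation}\label{eq:step}
\gamma B\le\frac{\mu}{20(\mu+\eta)^2},
\end{equation}
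then for every node $k$ and every $T\ge1$,
\[
\cL(\bt_k(T))-\cL(\bt^*)\le\Big(1-\frac{\gamma\mu}2\Big)^{T-1}\Big(2\mathcal E_0+\frac{4\eta^2d_0^2}{\mu}\Big),
\]
where $\mathcal E_0=\max_k\cL(\bt_k(0))-\cL(\bt^*)$ and $d_0=\max_{k,l}\|\bt_k(0)-\bt_l(0)\|$.
\end{theorem}

\begin{proof}
Let $\beta=(1-\gamma\mu/2)^{1/2}$. For a sequence $\mathbf f$, define $\|\mathbf f\|_\beta^2=\sum_{j<T}\beta^{-2j}\|\mathbf f(j)\|^2$. Let $\boldsymbol\epsilon_k(j)$ be the gradient in \eqref{eq:alg} minus $\nabla\cL(\bt_k(j))$, and put
\[
\mathsf E=\max_k\|\boldsymbol\epsilon_k\|_\beta,\quad
\mathsf G=\max_k\|\nabla\cL(\bt_k)\|_\beta,\quad
\mathsf D=\max_{k,l}\|\bt_k-\bt_l\|_\beta,\quad
\mathsf S=\max_k\|\bt_k-\hat\bt_k\|_\beta.
\]
The right side of \eqref{eq:eta} is at most $\alpha_k\eta\|\bt-\bt'\|$. The triangle inequality therefore gives
\begin{equation}\label{eq:s1}
\mathsf E\le\eta(\mathsf D+\mathsf S).
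\end{equation}

At step $j$, every node takes a gradient step on the same function $\tilde\cL$, up to the error $\nabla F_k(\bt_k)-\nabla\tilde F_k(\bt_k;\hat\bt_k)$. This error involves only the staleness of the node's own anchor. Since the gradient map of $\tilde\cL$ is $\rho$-Lipschitz,
\[
\|\bt_k(j+1)-\bt_l(j+1)\|\le\rho\|\bt_k(j)-\bt_l(j)\|+\gamma\eta\sum_{i\in\{k,l\}}\alpha_i\|\bt_i(j)-\hat\bt_i(j)\|.
\]
Unroll this recursion and apply Young's convolution inequality. Using $\beta^2\ge\rho$ and $\beta-\rho\ge\gamma\mu/2$, we obtain
\begin{equation}\label{eq:s2}
\mathsf D\le\frac{d_0}{\sqrt{1-\rho^2/\beta^2}}+\frac{\gamma\eta}{\beta-\rho}\mathsf S\le\frac{d_0}{\sqrt{\gamma\mu}}+\frac{2\eta}\mu\mathsf S.
\end{equation}
The difference $\bt_k(j)-\hat\bt_k(j)$ is a sum of at most $B$ of the latest increments. Also $\beta^{-B}\le2$, since $\gamma\mu B\le1/20$. Hence
\begin{equation}\label{eq:s3}
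\mathsf S\le2\gamma B(\mathsf G+\mathsf E).
\end{equation}

Write $g_k(j)=\cL(\bt_k(j))-\cL(\bt^*)$. Smoothness, $\gamma\le1/L$ and the inequality $\|\nabla\cL(\bt_k)\|^2\ge2\mu g_k$ give
\begin{align*}
g_k(j+1)&\le g_k(j)-\frac\gamma2\|\nabla\cL(\bt_k(j))\|^2+\frac\gamma2\|\boldsymbol\epsilon_k(j)\|^2\\
&\le\beta^2g_k(j)-\frac\gamma4\|\nabla\cL(\bt_k(j))\|^2+\frac\gamma2\|\boldsymbol\epsilon_k(j)\|^2.
\end{align*}
Multiplying by $\beta^{-2j}$ and summing over $j<T$ yields
\begin{equation}\label{eq:s4}
\beta^{-2(T-1)}g_k(T)+\frac\gamma4\|\nabla\cL(\bt_k)\|_\beta^2\le\mathcal E_0+\frac\gamma2\mathsf E^2.
\end{equation}
In particular, $\mathsf G\le2\sqrt{\mathcal E_0/\gamma}+\sqrt2\,\mathsf E$. By \eqref{eq:step}, $2\gamma B\eta(1+2\eta/\mu)\le1/5$. Combining \eqref{eq:s1}--\eqref{eq:s3} now gives
\[
\mathsf E\le\frac{\eta d_0}{\sqrt{\gamma\mu}}+\frac25\sqrt{\frac{\mathcal E_0}\gamma}+\frac{1+\sqrt2}5\,\mathsf E.
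\]
Thus $\mathsf E\le2\eta d_0/\sqrt{\gamma\mu}+\sqrt{\mathcal E_0/\gamma}$, and $\gamma\mathsf E^2/2\le4\eta^2d_0^2/\mu+\mathcal E_0$. Substitution into \eqref{eq:s4} completes the proof.
\end{proof}

Theorem~\ref{thm:any} separates the two effects that \citet{casey} ask about. Initial disagreement between the nodes enters only the leading constant. Staleness only restricts the step size. Neither produces an error floor.

\subsection{Kernel SVM}

With a shared dictionary of size $m$, the kernel loss of \citet{casey} is the linear lifted loss for the vectors $\mathbf k(\bx_i)\in\R^m$ of kernel evaluations against the dictionary. The lifting covariance is the group covariance of these vectors, to which a ridge is added if it is singular. Theorems~\ref{thm:main} and~\ref{thm:upper} therefore apply with $p=m$, provided the representative locations are transmitted exactly in these coordinates. Given $M$, the constant in Theorem~\ref{thm:main} does not depend on the dictionary size. If the dictionary Gram matrix is positive definite, it replaces $\bI$ in the Hessian of the regularizer. Corollary~\ref{cor:delay} and Theorem~\ref{thm:any} then hold with $\mu$ and $L$ depending also on its extreme eigenvalues.

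\section{Analytical Examples}

\subsection{Sharpness of the SMR Bound}

Let $p\ge2$, $\bS=\bI$ and $\bze_0=(\be_1,0)$, and take the two observations $\pm(\Delta/2)\be_2$. By \eqref{eq:smr}, $Q_2=\cN(0,\bI)$. For $\Delta,r\in(0,1]$, put $s=\sqrt{1+r^2}$ and $y=\Delta r/(2s)$. Since $h''=\phi$,
\[
(\ell_P-\ell_{Q_2})(\be_1+r\be_2,0)=s\left\{\frac{h(y)+h(-y)}2-h(0)\right\}\ge\frac{\phi(1/2)}{12}\Delta^2r^2.
\]
The difference vanishes at the anchor. Its gradient therefore has norm at least $\phi(1/2)\Delta^2r/12$ somewhere within distance $r$ of the anchor.

\subsection{Communication Frequency}

Some restriction such as \eqref{eq:step} is necessary for SMR. Consider three identical nodes in dimension two, with equal group weights and $\bS=\bI$, where class $c$ consists of the points $(c,\pm A)$. By symmetry and convexity, the minimizer is $\bt^*=(w^*,0,0)$. The number $w^*$ does not depend on $A$, and it is positive because $\partial_{w_1}\cL(0)=-C$. At $\bt^*$ all standardized margins equal $a=(1-w^*)/w^*$, and the SMR of class $c$ is $\cN((c,0),\bI)$.

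Put $\lambda=C\phi(a)/w^*$. By \eqref{eq:hess}, the second coordinate vector is an eigenvector of the Hessian of $\cL$ at $\bt^*$, and also of the Hessian of each local objective in \eqref{eq:alg}. The respective eigenvalues are
\[
H=1+\lambda(1+A^2),\qquad\tilde H=1+\lambda(1+A^2/3).
\]
Nodes that start at a common point remain equal. The local gradient at $\bt$ with anchor $\bt_0$ is smooth in both arguments and equals $\nabla\cL(\bt_0)$ at $\bt=\bt_0$. Along the second coordinate, its linearization is therefore $H(\bt_0-\bt^*)+\tilde H(\bt-\bt_0)$. Consequently, the Jacobian at $\bt^*$ of one round of $J$ steps has the eigenvalue
\[
1-\frac H{\tilde H}\big\{1-(1-\gamma\tilde H)^J\big\}.
\]
For large $A$ we have $H/\tilde H>2$. For every $\gamma\le1/L$, this eigenvalue is then less than $-1$ when $J$ is large, and the centralized solution is an unstable fixed point. With CMR it is locally attracting for every $A$ and $J$, by Corollary~\ref{cor:delay}.

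\section{Conclusion and Future Work}

\subsection{Conclusion}

The worst-case gradient error of a frozen SMR has exact order $\Delta^2r$. Freeing the weight and covariance of the cloud allows the Hessian to be matched in closed form, which lowers the error to $\Delta^3r^2$. For $p\ge6$, no single cloud does better. More generally, $\Theta_q(p^{q-3})$ clouds are necessary and sufficient for the order $\Delta^qr^{q-1}$. Under the stated conditions, the distributed iterates converge to the centralized lifted-SVM solution without parameter averaging, even with node-specific and stale anchors.

\subsection{Future Work}

Several questions remain. First, the constants depend on the lower bound for the lifting scale, as do those of \citet{casey}, so a bandwidth tending to zero needs a separate analysis. Second, Theorem~\ref{thm:upper} requires a small diameter, its constants depend on the dimension, and its clouds are obtained by solving a polynomial system. A closed-form, dimension-free construction for $q\ge4$ would be useful. Finally, CMR transmits a full covariance matrix, whereas SMR with diagonal lifting transmits $O(p)$ numbers. We have not run numerical experiments, which would help to determine when the saving in rounds outweighs the longer messages.

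\end{document}
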